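# An Exact Length-Generalization Law for Softmax Attention: Empirical Risk Minimization on Noisy Single-Location Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

An attention layer trained to retrieve a token from contexts of one length is often used on longer ones. We determine how much longer they can be, exactly at the level of exponents, for empirical risk minimization in single-location regression. The tokens are Gaussian, the link is linear, the parameters have unit norm, the training temperature is not learned, and the labels carry Gaussian noise of any fixed positive variance. The training length $L$ and the number $n$ of sequences may be polynomial or exponential in the dimension $d$. We assume that the task is realizable, and that $n\gg d\log^2 d$ in the polynomial regime or $n\gg d^3$ in the exponential one.

Population theory points to the oracle parameters. We prove that the empirical minimizer instead keeps its retrieval margin small, because occasional retrieval errors let it fit noise. For sufficiently sharp attention, and up to the oracle's own limit, the longest context it can handle is $(nL/d)^{1+\gamma^2}$ when $n/d\ge L^{\gamma^2}$, where $\gamma^2$ is the noise variance of the relevant token. We obtain the law for all sample exponents and temperatures. With exponentially long contexts and sub-exponential $n$, the length exponent does not improve at all at the training temperature. Sharpening the softmax at test time then helps if and only if training took place above the condensation temperature of a random energy model.

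## 1 Introduction

Retrieving one relevant token from a long context is among the most basic functions of self-attention [Vaswani et al., 2017]. It also degrades when the context grows beyond the training length. The reason is simple once the weights are given: the score of the relevant token must beat an increasing number of distractors. The harder question concerns learning. *How large a margin does training produce, and how does it depend on the amount of data?*

We answer this for the single-location regression problem of Marion et al. [2025]. A sequence $X=(x_1,\dots,x_L)$ contains one secret token, marked by a shift along an unknown direction $u_*$. The label is a noisy projection of that token on a second direction $v_*$. The student is

$$\textbf{Softmax Attention:}\qquad f(X;u,v)=\sum_{\ell=1}^L p_\ell\, x_\ell^\top v,\qquad p_\ell=\frac{e^{\lambda x_\ell^\top u}}{\sum_{k}e^{\lambda x_k^\top u}},\tag{1}$$

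with unit vectors $u,v\in S_{d-1}$. Dohmatob [2025] related (1) to the random energy model (REM) for $L$ exponential in $d$. That work located the threshold for retrieval, studied convergence of population gradient descent to $(u_*,v_*)$, and left empirical risk minimization (ERM) open.

The oracle works at every length at which any student can. We show that the minimizer of the training error generally stops well short of it, even when its test risk at the training length tends to zero.

**Main Contributions.** All results concern the Gaussian model of Section 3, under Conditions 1 and 2.

- *Exact Location of the Minimizer.* With label noise, the normalized margin of every empirical risk minimizer converges to an explicit constant (Theorem 1). For exponentially long contexts, identifying $u_*$ by ERM takes exponentially many sequences.
- *A Length-Generalization Law.* We determine the test lengths and temperatures at which this minimizer succeeds. Beyond them it is no better than the zero predictor (Theorem 2). For sharp attention, and below the oracle's limit, the largest length satisfies
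$$\log L_{\max}\sim\begin{cases}\big(\sqrt{\log L}+\gamma\sqrt{\log (n/d)}\,\big)^2,& n/d\le L^{\gamma^2},\\[2pt] (1+\gamma^2)\log (nL/d),& n/d\ge L^{\gamma^2}.\end{cases}\tag{2}$$
- *The Roles of Temperature and Noise.* Take exponentially long contexts and sub-exponential $n$. Training hot and testing cold can bring the length exponent arbitrarily close to the oracle's (Corollary 2). With noiseless labels and $\lambda$ of order $\sqrt d$, ERM recovers the oracle (Proposition 1).
- *A Ceiling for SGD.* In the exponential regime, with small steps and a low enough temperature, one-pass SGD started below the limiting ERM margin cannot pass it (Proposition 2).

## 2 Related Work

The closest work is Dohmatob [2025], from which we take the model, the exponential regime and the link to the REM of Derrida [1981]. It describes typical sequences at the population level. Our results depend on exponentially rare sequences, and our proofs do not use its risk formulae. Duranthon et al. [2025] and Catteau et al. [2026] characterize ERM in single-location models with bounded length and $n$ proportional to $d$. For a related classification task, Barnfield et al. [2025] show that an oracle succeeds with a signal of order $\sqrt{\log L}$, and they analyze training at fixed $L$. To our knowledge, no earlier work determines the extrapolation length of the trained layer as a function of the sample size.

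Huang et al. [2025] and Izzo et al. [2025] study when agreement with a target on short inputs forces agreement on long ones. Wang et al. [2024] prove length generalization for population gradient descent on sparse token selection. Veličković et al. [2024], Bruno et al. [2026] and Ghaffari et al. [2026] analyze attention over growing contexts for given weights or score distributions. Sharpening the softmax on longer inputs is a common remedy [Chiang and Cholak, 2022], although it does not always work [Gao et al., 2026]. Sakamoto and Sato [2024] and Magen et al. [2024] show that attention can fit noisy labels benignly by selecting irrelevant tokens. We find that this kind of fitting also sets the extrapolation length.

Several ideas in the proofs have precedents. That many nearly orthogonal perturbations can make a likelihood ratio diverge goes back to Hartigan [1985] and Fukumizu [2003]. The use of hypercontractivity to obtain decorrelation is discussed by Chatterjee [2014]. Large deviations of the REM are treated by Fedrigo et al. [2007], and their relation to random coding exponents by Merhav [2009].

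## 3 Preliminaries

### 3.1 Problem Setup

**Data Distribution.** Fix $c,\gamma>0$ and $\epsilon\ge0$, and let $u_*,v_*\in\mathbb R^d$ be orthonormal. The secret index $\ell_*$ is uniform on $[L]$, with $L\ge2$, and

$$x_*:=x_{\ell_*}=\theta u_*+\gamma z,\qquad \theta:=c\sqrt d,\qquad y=x_*^\top v_*+\xi .$$

Here $z$ and the distractors $(x_\ell)_{\ell\ne\ell_*}$ are $\mathcal N(0,I_d)$, the label noise is $\xi\sim\mathcal N(0,\epsilon^2)$, and all are independent. The choice $c^2=1-\gamma^2$ gives the model of Dohmatob [2025] with linear link.

**Risks.** Given $n$ independent pairs $(X_i,y_i)$, put

$$R(u,v):=\mathbb E(f(X;u,v)-y)^2-\epsilon^2,\qquad \hat R(u,v):=\frac1n\sum_{i=1}^n(f(X_i;u,v)-y_i)^2 .$$

The zero predictor has risk $\gamma^2$. A *near-minimizer* is any measurable $(\hat u,\hat v)\in S_{d-1}^2$ with $\hat R(\hat u,\hat v)\le\min\hat R+K_0d/n$, for a fixed $K_0\ge0$.

### 3.2 Scaling Regime

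We let $d\to\infty$ and measure logarithms in a unit $N=N(d)$.

**Condition 1 (Scaling).** *We have $\log d=O(N)$, $N=O(d)$, $\log\lambda=O(N)$, and*

$$\frac{\log L}{N}\to\alpha\in[0,\infty),\quad \frac{\log(n/d)}{N}\to\kappa\in[0,\infty),\quad \frac{\lambda}{\sqrt N}\to\beta\in(0,\infty],\quad \frac{\theta}{\sqrt N}\to m_*\in(0,\infty].$$

The *exponential regime* is $N=d$, where $m_*=c$. The *polynomial regime* is $N=\log d$, where $m_*=\infty$. In the latter, the usual choice $\lambda\asymp\sqrt d$ gives $\beta=\infty$.

The REM free energy is

$$\psi=\psi(\alpha,\beta):=\inf_{0<b<\beta}\Big(\frac\alpha b+\frac b2\Big)=\begin{cases}\alpha/\beta+\beta/2,&\beta<\beta_{crit}:=\sqrt{2\alpha},\\ \sqrt{2\alpha},&\beta\ge\beta_{crit}.\end{cases}$$

**Condition 2 (Realizability and sample size).** *We have $m_*>\psi$ and $n/(dN^2)\to\infty$.*

**Order Parameters.** The *level* of $u$ and the *value error* of $v$ are

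$$m(u):=\frac{\theta\,u^\top u_*}{\sqrt N},\qquad D(v)^2:=\mathbb E\big(x_*^\top(v-v_*)\big)^2=\theta^2(u_*^\top v)^2+\gamma^2\|v-v_*\|^2 .$$

The level is the normalized mean score of the secret token. The oracle has limiting level $m_*$, and retrieval begins at level $\psi$.

## 4 The Empirical Risk Minimizer

### 4.1 Main Idea: Rare Misses of the Random Energy Model

Let $F:=1-p_{\ell_*}$ be the attention mass that misses the secret token. Above level $\psi$, a miss can come from a low score of the secret token, a high score of a distractor, or both. To account for these, put $J(\psi):=0$ and $J(t):=t^2/2-\alpha$ for $t>\psi$. For $r\in\{1,2\}$, define

$$I_r(m):=\min_{t\ge\psi,\ a\ge0}\Big\{J(t)+\frac{a^2}2+r\beta\,(m-t-\gamma a)_+\Big\},\qquad I:=I_2,\tag{3}$$

with $\infty\cdot0:=0$ and $I(\infty):=\infty$. At level $m$, the quantity $e^{-NI(m)}$ governs both $\mathbb EF^2$ and the best achievable risk.

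The function $I$ is a bijection from $[\psi,\infty)$ to $[0,\infty)$, with an explicit inverse (Lemma 2). Define

$$\phi_s(k):=\inf_{0<b<2\beta}\Big(\frac kb+\frac{sb}2\Big)=\begin{cases}\sqrt{2sk},&k\le2\beta^2s,\\ k/(2\beta)+s\beta,&k>2\beta^2s.\end{cases}$$

Then $I(m_\kappa)=\kappa$ for

$$m_\kappa:=\begin{cases}\psi+\phi_{\gamma^2}(\kappa),&\kappa\le\gamma^2\alpha,\\ \max\{\psi+\phi_{\gamma^2}(\kappa),\ \phi_{1+\gamma^2}(\alpha+\kappa)\},&\kappa>\gamma^2\alpha.\end{cases}\tag{4}$$

Thus $m_\kappa$ is the level at which the effective number $n\,\mathbb EF^2$ of missed training sequences equals $d$, on the exponential scale.

### 4.2 Exact Location of the Minimizer

**Theorem 1.** *Assume Conditions 1 and 2, and $\epsilon>0$. Every near-minimizer satisfies, in probability,*

$$m(\hat u)\to m_{erm}:=\min(m_\kappa,m_*).$$

*Moreover, in probability, $D(\hat v)\to0$, $R(\hat u,\hat v)\to0$, and $-N^{-1}\log R(\hat u,\hat v)\to\min\{\kappa,I(m_*)\}$.*

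*Proof Sketch.* Let $\boldsymbol\delta(u,v)\in\mathbb R^n$ be the vector of errors against the clean labels. Minimizing $\hat R$ amounts to maximizing the *gain*

$$\Gamma(u,v):=\|\boldsymbol\xi\|^2-n\hat R(u,v)=2\langle\boldsymbol\xi,\boldsymbol\delta\rangle-\|\boldsymbol\delta\|^2 .\tag{5}$$

Below level $m_{erm}$, misses cost more than any fit to the noise can recover (Appendices B and C). Above level $m_\kappa$, every $u$ misses so few sequences that the gain is $O(d)$, as in linear regression (Appendix D.1). At a level where $n\,\mathbb EF^2=Kd$, different vectors $u$ miss essentially different sequences. One of the resulting error vectors correlates with the noise well enough to gain $Kd$ (Appendix D.2). Since $K$ is arbitrary, the minimizer cannot lie above $m_\kappa$. ∎

**Remark 1.** The limit does not depend on the size of $\epsilon>0$. In the exponential regime, $\hat u^\top u_*\to\min(m_\kappa/c,1)$. Hence ERM identifies $u_*$ if and only if $\kappa\ge I(c)$, which is a positive number. For sub-exponential $n$, the overlap converges to $\psi/c$, the boundary of the retrieval phase.

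## 5 Length Generalization and Optimization

### 5.1 A Sharp Phase Transition in the Test Length

We now evaluate $(\hat u,\hat v)$ on sequences of length $L'\ge2$ at inverse temperature $\lambda'$, where $\log L'/N\to\alpha'\in[0,\infty)$ and $\lambda'/\sqrt N\to\beta'\in(0,\infty]$. Write $R'$ for the corresponding risk.

**Theorem 2.** *Under the assumptions of Theorem 1:*

- (A) *If $\psi(\alpha',\beta')<m_{erm}$, then $R'(\hat u,\hat v)\to0$ in probability.*
- (B) *If $\psi(\alpha',\beta')>m_{erm}$, then $R'(\hat u,\hat v)\ge\gamma^2-o_P(1)$.*

We call these outcomes *success* and *failure*. The corollaries below follow by substituting (4) and using $\psi(\alpha',\beta')\ge\psi(\alpha',\infty)=\sqrt{2\alpha'}$.

**Corollary 1 (Sharp attention).** *Under the assumptions of Theorem 1, suppose $\beta\ge\max\{\sqrt{2\alpha},\sqrt{\kappa/2}/\gamma\}$. Let $\alpha_{\max}:=\min(\alpha_\kappa,m_*^2/2)$, where*

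$$\alpha_\kappa:=\begin{cases}(\sqrt\alpha+\gamma\sqrt\kappa)^2,&\kappa\le\gamma^2\alpha,\\ (1+\gamma^2)(\alpha+\kappa),&\kappa\ge\gamma^2\alpha.\end{cases}$$

*The trained layer succeeds for $\alpha'<\alpha_{\max}$ when $\beta'=\infty$. It fails for $\alpha'>\alpha_{\max}$ at every $\beta'$.*

This is the law (2). On its second branch, only the number $nL/d$ of training tokens per dimension matters. The cap $m_*^2/2$ is the oracle's limit, and it is infinite in the polynomial regime.

### 5.2 Train Hot, Test Cold

**Corollary 2.** *Under the assumptions of Theorem 1, suppose $\kappa=0$ and $\alpha>0$.*

- (A) *At the training temperature $\beta'=\beta$, the layer fails for every $\alpha'>\alpha$.*
- (B) *If $\beta\ge\beta_{crit}$, it fails for every $\alpha'>\alpha$ at every test temperature.*
- (C) *If $\beta<\beta_{crit}$, it succeeds with $\beta'=\infty$ for every $\alpha'<\alpha+\frac12(\alpha/\beta-\beta/2)^2$.*

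A hot softmax needs a larger margin to retrieve. Training supplies that margin, and cooling at test time converts it into length. In the exponential regime, let $\beta$ decrease to $c-\sqrt{c^2-2\alpha}$, the boundary of realizability. The bound in (C) then tends to the oracle's limit $c^2/2$. So polynomially many sequences already contain enough information to extrapolate almost optimally.

### 5.3 Label Noise Is Responsible

**Proposition 1.** *Assume Conditions 1 and 2, with $\epsilon=0$, $\beta<\infty$ and $\log n=o(N)$. Every exact minimizer of $\hat R$ satisfies $m(\hat u)\to m_*$ and $D(\hat v)\to0$ in probability. The conclusions of Theorem 2 hold with $m_*$ in place of $m_{erm}$.*

In this setting, arbitrarily small fixed label noise moves the minimizer from level $m_*$ to level $\psi$.

### 5.4 Stochastic Gradient Descent

Consider one pass of projected SGD,

$$\tilde u_{k+1}=u_k-s\,(I_d-u_ku_k^\top)\nabla_u\big(f(X_k;u_k,v_k)-y_k\big)^2,\qquad u_{k+1}=\tilde u_{k+1}/\|\tilde u_{k+1}\|,$$

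where $v_k\in S_{d-1}$ is any function of the earlier samples.

**Proposition 2.** *Assume Condition 1 with $N=d$, $\beta<\infty$ and $2\kappa\le\beta^2\gamma^2$. If $0<s\le d^{-3}$ and the initial level is at most $m_\kappa$, then all $n$ iterates have level at most $m_\kappa+o_P(1)$, uniformly.*

Here the cause is saturation of the softmax. Theorem 1 shows that, with noisy labels, optimizing the training error exactly would not remove this ceiling.

## 6 Concluding Remarks

In noisy single-location regression, the extrapolation length of the empirical risk minimizer is an explicit function of the training length, the sample size and the temperature. Test risk at the training length vanishes throughout the range we study, while the length exponent varies from its training value to the oracle's.

**Limitations and Future Directions.** The results are asymptotic and identify exponents. They say nothing exactly at the test threshold. They concern one head, Gaussian tokens, a linear link and normalized parameters. Theorem 1 describes global near-minimizers, and for SGD we prove only a ceiling. Matching results for local minima, nonlinear links and learned query–key matrices remain open.

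# Appendix

Throughout, "w.h.p." means with probability tending to one, and inequalities are for large $d$. Constants $C$ do not depend on $d$, $u$ or $v$. We use four standard facts [Boucheron et al., 2013; Vershynin, 2018; O'Donnell, 2014].

- **(T1)** A sum $S$ of independent $[0,1]$-valued variables satisfies $\mathbb P(S\ge k)\le(e\,\mathbb ES/k)^k$ for $k>0$, and $\mathbb P(S\le\mathbb ES/2)\le e^{-\mathbb ES/8}$.
- **(T2)** A $k\times d$ standard Gaussian matrix has operator norm above $\sqrt k+\sqrt d+t$ with probability at most $e^{-t^2/2}$. The sphere $S_{d-1}$ has an $\eta$-net of size at most $(1+2/\eta)^d$.
- **(T3)** Let $a_1,\dots,a_M$ have norms at most $r$ and mutual distances at least $s$, and let $Z$ be a standard Gaussian vector. Then $\max_j\langle Z,a_j\rangle$ has variance at most $r^2$ and mean at least $c_0s\sqrt{\log M}$, with $c_0>0$ universal (Sudakov).
- **(T4)** If $Z,Z'$ are $q$-correlated standard Gaussian vectors with $0\le q\le1$, then $\mathbb E\,h(Z)h(Z')\le\|h(Z)\|_{1+q}^2$ (hypercontractivity).

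**Notation for One Sequence.** Put

$$s_\ell:=x_\ell^\top u,\qquad A:=z^\top u,\qquad \Psi:=\frac1\lambda\log\sum_{\ell\ne\ell_*}e^{\lambda s_\ell},\qquad W:=\lambda\big(m(u)\sqrt N+\gamma A-\Psi\big).$$

Then $F=1/(1+e^W)$. Write $F_m$ for the same variable with $m(u)$ replaced by a real number $m$. It decreases in $m$, and its law does not depend on $u$. Further, put

$$H:=\sum_{\ell\ne\ell_*}e^{\lambda(s_\ell-\Psi)}x_\ell^\top v,\qquad Y:=x_*^\top v_*=\gamma z^\top v_*,\qquad g:=x_*^\top(v-v_*).$$

The error $\delta:=f-Y$ satisfies $R=\mathbb E\delta^2$ and

$$\delta=(1-F)g+F(H-Y)=F\,(e^Wg+H-Y).\tag{6}$$

Since $H$ is an average of the distractor values, $\mathbb P(|H|>t)\le2Le^{-t^2/2}$. In particular, $\|H-Y\|_4=O(\sqrt N)$. We also use the truncated risk $\bar R:=\mathbb E\min(\delta^2,1)$.

Appendices A and B use neither Condition 2 nor any assumption on $n$ or $\log\lambda$. They therefore apply to the test pair $(L',\lambda')$ as well.

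## A Large Deviations of the Missed Mass

**Lemma 1.** *We have $\Psi/\sqrt N\to\psi$ in probability. For $t>\psi$, $\mathbb P(\Psi\ge t\sqrt N)=e^{-NJ(t)+o(N)}$.*

*Proof. Lower bounds.* Take $0<b<\min(\beta,\sqrt{2\alpha})$. The number of distractor scores above $b\sqrt N$ is binomial, with mean $e^{N(\alpha-b^2/2)+o(N)}$. So w.h.p. $\Psi/\sqrt N\ge b+(\alpha-b^2/2)/\beta-o(1)$. As $b$ increases to its upper limit, this bound tends to $\psi$. If $\alpha=0$, use instead $\Psi\ge s_\ell$ for one distractor. The lower bound on the tail follows from $\Psi\ge\max_{\ell\ne\ell_*}s_\ell$ and $t>\sqrt{2\alpha}$.

*Upper bounds.* Take $\psi<t'<t$, and $b\in(0,\beta)$ with $\alpha/b+b/2<t'$. The variables

$$U_\ell:=\min\{1,e^{\lambda(s_\ell-t'\sqrt N)}\}\le e^{b\sqrt N(s_\ell-t'\sqrt N)}$$

satisfy $\sum_{\ell\ne\ell_*}\mathbb EU_\ell\le Le^{N(b^2/2-bt')}\to0$. Suppose $\Psi\ge t\sqrt N$ and no distractor score exceeds $t'\sqrt N$. Then $\sum U_\ell\ge e^{\lambda(t-t')\sqrt N}\ge e^{b(t-t')N}$. By (T1), this has doubly exponentially small probability. Some distractor score exceeds $t'\sqrt N$ with probability at most $Le^{-Nt'^2/2}$. Let $t'\uparrow t$. Since $J(t)>0$, this also completes the first claim. ∎

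**Lemma 2.** *Each $I_r$ is continuous, vanishes on $(-\infty,\psi]$, and increases strictly to infinity on $[\psi,\infty)$. Moreover, $I(m_\kappa)=\kappa$.*

*Proof.* Minimizing (3) over $a$ gives $I_r(m)=\min_{t\ge\psi}\{J(t)+h(m-t)\}$, where

$$h(x)=\begin{cases}x_+^2/(2\gamma^2),&x\le r\beta\gamma^2,\\ r\beta x-r^2\beta^2\gamma^2/2,&x>r\beta\gamma^2.\end{cases}$$

The minimum is attained because $J$ is lower semicontinuous and tends to infinity. Continuity holds because $h$ is Lipschitz on each half-line $(-\infty,x]$. Taking $t=\psi$ shows that $I_r$ vanishes on $(-\infty,\psi]$. It tends to infinity because both $J$ and $h$ do.

For strict monotonicity, let $\psi\le m<m'$ and let $t$ be optimal for $m'$. If $t<m'$, then $h(m-t)<h(m'-t)$. If $t\ge m'$, then $I_r(m)\le J(m)<J(t)$. In both cases $I_r(m)<I_r(m')$.

Now take $r=2$. The inverse of $h$ on $[0,\infty)$ is $\phi_{\gamma^2}$, so

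$$I^{-1}(\kappa)=\sup\{t+\phi_{\gamma^2}(\kappa-J(t)):\ t\ge\psi,\ J(t)\le\kappa\}.$$

The choice $t=\psi$ gives $m^{(0)}:=\psi+\phi_{\gamma^2}(\kappa)$. Any other choice gives $\chi(t):=t+\phi_{\gamma^2}(\alpha+\kappa-t^2/2)$. The function $\chi$ is concave on $[0,\sqrt{2(\alpha+\kappa)}]$, and it is at most $m^{(0)}$ when $\sqrt{2\alpha}\le t\le\psi$. Hence

$$I^{-1}(\kappa)=\max\Big\{m^{(0)},\ \max_{t\ge\sqrt{2\alpha}}\chi(t)\Big\}.$$

The case $\alpha+\kappa=0$ is trivial. Otherwise, put $b_0:=\min\{2\beta,\sqrt{2(\alpha+\kappa)/(1+\gamma^2)}\}$. Then

$$\chi(t)\le t+\frac{\alpha+\kappa-t^2/2}{b_0}+\frac{\gamma^2b_0}2\le\frac{\alpha+\kappa}{b_0}+\frac{(1+\gamma^2)b_0}2=\phi_{1+\gamma^2}(\alpha+\kappa),$$

with equality at $t=b_0$. There are two cases.

- If $b_0>\sqrt{2\alpha}$, then $\kappa>\gamma^2\alpha$, and we obtain the second line of (4).
- If $b_0\le\sqrt{2\alpha}$, concavity gives $I^{-1}(\kappa)=m^{(0)}$. This agrees with (4) when $\kappa\le\gamma^2\alpha$. When $\kappa>\gamma^2\alpha$, we must have $2\beta\le\sqrt{2\alpha}$. Then $m^{(0)}-\phi_{1+\gamma^2}(\alpha+\kappa)=\alpha/(2\beta)-\beta/2>0$, so it again agrees with (4). ∎

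**Lemma 3.** *For fixed $m$ and $r\in\{1,2\}$, $\mathbb EF_m^r\le e^{-NI_r(m)+o(N)}$.*

*Proof.* Put $t:=\max(\Psi/\sqrt N,\psi)$ and $a:=(-A)_+/\sqrt N$. These variables are independent, and

$$F_m\le\exp\{-\lambda\sqrt N(m-t-\gamma a)_+\}.$$

For $K$ large, the event $\max(t,a)>K$ has probability at most $e^{-NI_r(m)}$. Cover $[\psi,K]\times[0,K]$ by a grid of squares of side $\eta$. By Lemma 1, the square with lower corner $(t_0,a_0)$ has probability at most $e^{-N(J(t_0)+a_0^2/2)+o(N)}$. Its contribution to $\mathbb EF_m^r$ is therefore at most $e^{-NI_r(m-(1+\gamma)\eta)+o(N)}$. Sum over the finitely many squares and let $\eta\to0$. ∎

## B The Population Risk Determines the Level

The first step is to show that no choice of $v$ can cancel the error caused by a miss.

**Lemma 4 (No cancellation).** *Fix $a,K\ge0$. Under $\mathbb Q$, let $z\sim\mathcal N(-a\sqrt N u,I_d)$. Let the distractors be independent of $z$ and conditioned on an event of probability at least $e^{-KN}$. Then, uniformly in $u$, $v$, that event, and $x\in\mathbb R$,*

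$$\mathbb Q\big(|W-x|\le3\log N\big)\to0,\qquad \mathbb Q\big(|\delta|\ge F\,(|H-Y|-1/N)\big)\to1 .$$

*Also, $\mathbb Q(|H-Y|\le t)\le t/\gamma$ for all $t>0$.*

*Proof.* Given the distractors, $W$ and $Y$ are Gaussian with standard deviations $\lambda\gamma\gg\log N$ and $\gamma$. This proves the first and last claims.

The second claim is clear if $g\equiv0$. Otherwise, put $G^2:=\mathbb E_{\mathbb Q}g^2$. Since $g$ is Gaussian, $G/N\le|g|\le NG$ with probability $1-O(1/N)$. Apply the first claim with $x=-\log G$. It follows that w.h.p. $|e^Wg|$ is either at most $N^{-2}$ or at least $N^2$.

We also have $|H-Y|\le2N$ w.h.p., because $\mathbb Q(|H|>N)\le2Le^{KN-N^2/2}$ and $Y$ has mean $O(\sqrt N)$. In both cases, $|e^Wg+H-Y|\ge|H-Y|-1/N$. Now use (6). ∎

**Lemma 5.** *Let $(u,v)=(u_d,v_d)$ be deterministic, with $m(u)\to m\in[-\infty,\infty]$.*

- (a) *If $\psi\le m<\infty$, then $\bar R\ge e^{-NI(m)-o(N)}$.*
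- (b) *If $m<\psi$, then $\liminf R\ge\gamma^2$.*
- (c) *If $\bar R\to0$, then $m\ge\psi$ and $D(v)\to0$.*
- (d) *If $m>\psi$ and $D(v)\to0$, then $R\to0$.*

*Proof.* (a) Let $(t,a)$ attain (3) for $r=2$, and put $\Delta:=(m-t-\gamma a)_+$. If $\beta=\infty$, then $\Delta=0$. Fix $\eta>0$. Define $\mathbb Q$ using the shift $a':=a+2\eta/\gamma$ and the event $\mathcal B:=\{\Psi\ge(t-\eta)\sqrt N\}$. By Lemma 1, $\mathbb P(\mathcal B)\ge e^{-NJ(t)-o(N)}$.

Under $\mathbb Q$, w.h.p. $W\le\lambda\Delta\sqrt N$. Hence $F\ge\tau:=\frac12e^{-\lambda\Delta\sqrt N}$, where $\tau^2=e^{-2\beta\Delta N+o(N)}$. Lemma 4 with $t=\gamma/2$ gives $\mathbb Q(|\delta|\ge\gamma\tau/4)\ge1/3$.

The density of $\mathbb P(\cdot\mid\mathcal B)$ with respect to $\mathbb Q$ is $\exp(a'\sqrt NA+a'^2N/2)$. It is at least $\exp(-a'^2N/2-2a'\sqrt N)$ on the event $A+a'\sqrt N\ge-2$, which has $\mathbb Q$-probability above $0.97$. Therefore

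$$\bar R\ge\exp\{-N(J(t)+a'^2/2+2\beta\Delta)-o(N)\}.$$

Let $\eta\to0$.

(b) By Lemma 1, $F\to1$ in probability. Lemma 4 with $\mathbb Q=\mathbb P$ gives, for each $K$,

$$R\ge\mathbb E\min((H-Y)^2,K)-o(1)\ge\mathbb E\min(Y^2,K)-o(1).$$

The last step holds because $Y$ is a centered Gaussian independent of $H$. Let $K\to\infty$.

(c) We have $\delta\to0$ in probability, so Lemma 4 forces $F\to0$ in probability. This excludes $m<\psi$. The first claim of Lemma 4, with $x=0$, then gives $F\le N^{-3}$ w.h.p. Hence $F(H-Y)\to0$ in probability, and by (6) so does $g$. As $g$ is Gaussian, $D(v)\to0$.

(d) By (6), $R\le2D(v)^2+2(\mathbb EF^2)^{1/2}\|H-Y\|_4^2$. By Lemmas 2 and 3, $\mathbb EF^2$ is exponentially small in $N$. ∎

Lemma 5 holds along every subsequence, and $[-\infty,\infty]$ is compact. It therefore applies to data-dependent parameters, with hypotheses and conclusions read in probability.

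We record two further estimates. First, if $u\perp v_*$, then the values $x_\ell^\top v_*$ are independent of the scores. Given the scores,

$$\delta(u,v_*)\ \text{is a centered Gaussian with variance in}\ [\gamma^2F^2,\ (1+\gamma^2)F^2].\tag{7}$$

Second, suppose $D(v)\le1$, and split $\mathbb E\delta^2$ at $|\delta|=B\sqrt N$ for a large constant $B$. The bound $|\delta|\le|g|+|H|+|Y|$ and Cauchy–Schwarz give, for every $K$,

$$R\le C_KN\bar R+e^{-KN}.\tag{8}$$

## C Proof of Theorem 1: Lower Bound on the Level

An index $i$ refers to the $i$-th training sequence, and bold letters denote vectors in $\mathbb R^n$. Note that $\log(nL)=O(N)$.

**Fine Nets.** By (T2), w.h.p. all training tokens have norm at most $C\sqrt d$, and $\|\boldsymbol\xi\|\le C\sqrt n$. On this event, each $\delta_i$ and $g_i$ is $e^{O(N)}$-Lipschitz in $(u,v)$. The function $\bar R$ is also $e^{O(N)}$-Lipschitz. So for any fixed $K$, every subset of $S_{d-1}^2$ contains a deterministic net of size $e^{O(dN)}$ that approximates all these functions within $e^{-KN}/n$.

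**Lemma 6.** *W.h.p., the following hold for all $(u,v)$ and all $S\subseteq[n]$ with $|S|\le d$.*

- (a) *$|\langle\boldsymbol\xi,\mathbf a\rangle|\le C\sqrt{dN}\,(\|\mathbf a\|+1)$, both for $\mathbf a=\boldsymbol\delta$ and for $\mathbf a=(\boldsymbol\delta-\mathbf g)\mathbf 1_{S^c}$.*
- (b) *$n\bar R\le2\|\boldsymbol\delta\|^2+CdN$.*

*Proof.* It suffices to consider a fine net. For (a), condition on the tokens and secret indices, and take a union bound over $e^{O(dN)}$ Gaussian variables. For (b), apply the lower tail in (T1) to $\sum_i\min(\delta_i^2,1)$ at each net point with $n\bar R\ge CdN$, and take a union bound. ∎

By (5) and Lemma 6(a), uniformly in $(u,v)$,

$$-\tfrac32\|\boldsymbol\delta\|^2-CdN\le\Gamma\le-\tfrac12\|\boldsymbol\delta\|^2+CdN .$$

A near-minimizer has $\Gamma(\hat u,\hat v)\ge\Gamma(u_*,v_*)-K_0d$. Hence

$$\|\boldsymbol\delta(\hat u,\hat v)\|^2\le3\|\boldsymbol\delta(u_*,v_*)\|^2+CdN.$$

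By Markov's inequality, $\|\boldsymbol\delta(u_*,v_*)\|^2\le NnR(u_*,v_*)$ w.h.p. Lemma 6(b) now gives

$$\bar R(\hat u,\hat v)\le CN\big(R(u_*,v_*)+d/n\big).$$

By (7) and Lemma 3, $R(u_*,v_*)\le e^{-NI(m)+o(N)}$ for every finite $m<m_*$. Together with Condition 2, this shows that

$$N\bar R(\hat u,\hat v)\to0,\qquad \bar R(\hat u,\hat v)\le e^{-NI(m_{erm})+o(N)}\quad\text{w.h.p.}$$

Parts (c) and (a) of Lemma 5, with the strict monotonicity of $I$, yield

$$D(\hat v)\to0,\qquad m(\hat u)\ge m_{erm}-o_P(1).\tag{9}$$

By (8), $R(\hat u,\hat v)\to0$ and $R(\hat u,\hat v)\le e^{-NI(m_{erm})+o_P(N)}$. Nothing in this section required $\epsilon>0$.

## D Proof of Theorem 1: Upper Bound on the Level

Since $m(u)\le\theta/\sqrt N$ always holds, we may assume $m_\kappa<m_*$.

### D.1 Above the Critical Level, the Gain Is $O(d)$

**Lemma 7.** *For every $m_1>m_\kappa$ there is a constant $C$ such that, w.h.p., $\Gamma(u,v)\le Cd$ for all $(u,v)$ with $m(u)\ge m_1$ and $D(v)\le1$.*

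*Proof. Step 1: Few tokens have a large projection.* Call the distractors and the vectors $\gamma z_i$ the *centered tokens*. Put $k_0:=\lceil d/N\rceil$, so that $d\le k_0N=O(d)$. There are $e^{O(k_0N)}$ sets of $k_0$ centered tokens. By (T2), w.h.p. each such set forms a matrix of operator norm at most $C_0\sqrt{k_0N}$, for some constant $C_0$. Consequently,

$$\text{for every unit vector } w,\ \text{fewer than } k_0 \text{ centered tokens } x \text{ have } |x^\top w|>C_0\sqrt N.\tag{10}$$

*Step 2: Few misses on a coarse net.* Choose $\eta>0$ with $m_2:=m_1-3\eta>m_\kappa$. By Lemmas 2 and 3, $n\,\mathbb EF_{m_2}^2\le de^{-2bN}$ for some $b>0$.

Take an $(\eta/C_0)$-net of $S_{d-1}$ of size at most $e^{C_1d}$. For $u'$ in this net, define

$$W_i':=\lambda\big(m_2\sqrt N+\gamma z_i^\top u'-\Psi_i(u')\big),\qquad F_i':=1/(1+e^{W_i'}).$$

The $F_i'$ are independent copies of $F_{m_2}$. With $k:=(C_1+1)d/(bN)$, (T1) gives

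$$\mathbb P\Big(\sum_iF_i'^2\ge k\Big)\le\big(ede^{-2bN}/k\big)^k\le e^{-bNk}=e^{-(C_1+1)d}.$$

So w.h.p. $\sum_iF_i'^2\le k$ at every net point.

*Step 3: Splitting the error.* Given $(u,v)$, let $u'$ be a nearest net point. Let $S$ be the set of sequences $i$ for which at least one of the following holds:

- $F_i'>1/2$;
- some centered token $x$ of sequence $i$ has $|x^\top(u-u')|>\eta\sqrt N$;
- some centered token $x$ of sequence $i$ has $|x^\top v|>C_0\sqrt N$.

By Step 2 and (10), $|S|\le k_1:=4k+2k_0=O(d/N)$.

Consider $i\notin S$. Since $\Psi$ is 1-Lipschitz in the maximum norm of the scores, $W_i(u)\ge W_i'+\lambda\eta\sqrt N$. Since $F_i'\le1/2$, it follows that $F_i(u)\le2F_i'e^{-\lambda\eta\sqrt N}$. By (6),

$$\delta_i-g_i=F_i(u)\,(H_i-x_{i,*}^\top v).$$

The bracket is at most $2C_0\sqrt N+1$ in absolute value, because $\theta|u_*^\top v|\le D(v)\le1$. Thus $\mathbf r:=(\boldsymbol\delta-\mathbf g)\mathbf 1_{S^c}$ satisfies

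$$\|\mathbf r\|^2\le CNk\,e^{-2\lambda\eta\sqrt N}\le d/N .$$

*Step 4: Bounding the gain.* The vector $\mathbf a:=\boldsymbol\delta-\mathbf r$ lies in the subspace

$$V_S:=\{(x_{i,*}^\top w)_{i\le n}:w\in\mathbb R^d\}+\mathbb R^S,$$

which has dimension $O(d)$. There are at most $(n+1)^{k_1}=e^{O(d)}$ sets $S$ of size at most $k_1$. For each fixed $S$, the subspace $V_S$ is independent of $\boldsymbol\xi$. By (T2) and a union bound, w.h.p. the projections onto all these subspaces satisfy $\|\Pi_S\boldsymbol\xi\|^2\le Cd$.

Using $\|\boldsymbol\delta\|^2\ge\frac12\|\mathbf a\|^2-\|\mathbf r\|^2$ and Lemma 6(a), we obtain

$$\Gamma\le2\langle\boldsymbol\xi,\mathbf a\rangle-\tfrac12\|\mathbf a\|^2+\|\mathbf r\|^2+2\langle\boldsymbol\xi,\mathbf r\rangle\le2\|\Pi_S\boldsymbol\xi\|^2+\frac dN+C\sqrt{dN}\Big(\sqrt{d/N}+1\Big).$$

The right side is $O(d)$ because $N=O(d)$. ∎

### D.2 The Maximal Gain Is Much Larger than $d$

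**Lemma 8.** *If $\epsilon>0$ and $m_\kappa<m_*$, then for every $K\ge1$, w.h.p. $\max_u\Gamma(u,v_*)\ge Kd$.*

*Proof. Step 1: Choice of level.* Put $T:=Kd$ and fix $m'\in(m_\kappa,m_*)$. The function $m\mapsto n\,\mathbb EF_m^2$ is continuous. At $m=0$ it is at least $n/8>T$, because a given distractor beats the secret token with probability $1/2$. At $m=m'$ it is below $T$, by Lemma 3.

Choose $m_0=m_0(d)\in(0,m')$ with $n\,\mathbb EF_{m_0}^2=T$, and write $F:=F_{m_0}$. The corresponding overlap $\mu:=m_0\sqrt N/\theta$ is at most a constant $\bar\mu<1$.

*Step 2: The missed mass comes from rare events.* Put $\varrho:=\|F\|_2=\sqrt{T/n}\to0$. We claim that $F/\varrho\to0$ in probability. Suppose instead that $\mathbb P(F\ge a\varrho)\ge p$ along a subsequence, for constants $a,p>0$.

Replacing $A$ by $A-1$ turns $F$ into a variable that is at least $\frac12\min(1,e^{\lambda\gamma}F)$. The density of the law of $A-1$ with respect to that of $A$ has second moment $e$. By Cauchy–Schwarz,

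$$\mathbb P\big(F\ge\tfrac12\min(1,ae^{\lambda\gamma}\varrho)\big)\ge p^2/e .$$

Hence $\varrho^2\ge\frac{p^2}{4e}\min(1,a^2e^{2\lambda\gamma}\varrho^2)$. This is impossible, since $\varrho\to0$ and $\lambda\to\infty$.

The variables $F/\varrho$ are bounded in $L^2$, so the claim implies

$$\|F\|_r^2=o(T/n)\qquad\text{for every fixed } r\in[1,2).\tag{11}$$

*Step 3: Many weakly correlated candidates.* Let $B\ge1$ be a constant, to be chosen in terms of $\gamma$ and $\epsilon$, and put $M:=\lceil e^{BT}\rceil$. The ball of radius $1/2$ in $\mathbb R^{d-3}$ contains an $\eta$-separated set of size at least $(2\eta)^{-(d-3)}$. For a small constant $\eta=\eta(B,K)$, we can therefore choose $M$ such points $a_j$.

Identify $\{u_*,v_*\}^\perp$ with $\mathbb R^{d-2}$, and set

$$w_j:=\big(a_j,\sqrt{1-\|a_j\|^2}\big),\qquad u_j:=\mu u_*+\sqrt{1-\mu^2}\,w_j .$$

Each $u_j$ has level $m_0$ and is orthogonal to $v_*$. For $j\ne k$,

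$$0\le u_j^\top u_k\le q:=1-(1-\bar\mu^2)\eta^2/2<1.$$

The variable $F(u_j)$ is a function, the same for all $j$, of the standard Gaussian vector $(z^\top u_j,(x_\ell^\top u_j)_{\ell\ne\ell_*})$. The vectors for $j$ and $k$ are $u_j^\top u_k$-correlated. By (T4) and (11), uniformly in $j\ne k$,

$$\mathbb E\,F(u_j)F(u_k)\le\|F\|_{1+q}^2=o(T/n).\tag{12}$$

*Step 4: Separation of the error vectors.* Let $\boldsymbol\delta^j:=\boldsymbol\delta(u_j,v_*)$, and let $\mathbf b^j$ have entries $\min(|\delta_i^j|,1)$. Put $c_1:=\mathbb E\min(\gamma^2Z^2,1)$, with $Z\sim\mathcal N(0,1)$. Condition on the scores of all candidates. Then (7), (12) and $F\le1$ give

$$\mathbb E\|\mathbf b^j\|^2\ge c_1T,\qquad \mathbb E\|\boldsymbol\delta^j\|^2\le(1+\gamma^2)T,\qquad \sum_i\mathbb E(\delta_i^j)^4\le CT,\qquad \mathbb E\langle\mathbf b^j,\mathbf b^k\rangle=o(T).$$

By (T1),

$$\mathbb P\big(\langle\mathbf b^j,\mathbf b^k\rangle\ge c_1T/4\big)\le o(1)^{c_1T/4}\le e^{-3BT}.$$

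So w.h.p. all pairs $j\ne k$ have $\langle\mathbf b^j,\mathbf b^k\rangle\le c_1T/4$.

Call $j$ *good* if $\|\mathbf b^j\|^2\ge c_1T/2$ and $\|\boldsymbol\delta^j\|^2\le2(1+\gamma^2)T$. By Chebyshev's inequality, each $j$ fails to be good with probability $O(1/T)$. By Markov's inequality, w.h.p. at least $M/2$ indices are good. Distinct good indices satisfy

$$\|\boldsymbol\delta^j-\boldsymbol\delta^k\|^2\ge\|\mathbf b^j-\mathbf b^k\|^2\ge c_1T/2 .$$

*Step 5: Fitting the noise.* The vectors $\boldsymbol\delta^j$ are independent of $\boldsymbol\xi$. By (T3), conditionally on them, the maximum of $\langle\boldsymbol\xi,\boldsymbol\delta^j\rangle$ over good $j$ has variance $O(T)$ and mean at least $c_2\epsilon\sqrt B\,T$. Here $c_2>0$ depends only on $\gamma$. So w.h.p. this maximum is at least $\frac12c_2\epsilon\sqrt B\,T$, and

$$\max_j\Gamma(u_j,v_*)\ge\big(c_2\epsilon\sqrt B-2(1+\gamma^2)\big)T .$$

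Choose $B$ so that the bracket is at least 1. ∎

### D.3 Conclusion of the Proofs of Theorems 1 and 2

Fix $m_1>m_\kappa$, and let $C$ be the constant from Lemma 7. Apply Lemma 8 with $K=C+K_0+1$. W.h.p., every near-minimizer then has $\Gamma(\hat u,\hat v)>Cd$. By (9), $D(\hat v)\le1$ w.h.p. Lemma 7 therefore forces $m(\hat u)<m_1$. Together with (9), this proves $m(\hat u)\to m_{erm}$.

Lemma 5(a) now gives $R(\hat u,\hat v)\ge e^{-NI(m_{erm})-o_P(N)}$, which matches the upper bound from Appendix C. Since $I(m_{erm})=\min\{\kappa,I(m_*)\}$, Theorem 1 follows.

Neither $m(u)$ nor $D(v)$ depends on the length or the temperature. Theorem 2 is thus parts (d) and (b) of Lemma 5, applied to $(L',\lambda')$. ∎

## E Proofs of Propositions 1 and 2

### E.1 Proof of Proposition 1

Appendix C gives $D(\hat v)\to0$. Fix finite levels $\psi<m_1<m_2<m_3<m_*$. Put $\tau:=e^{-\lambda\sqrt N(m_2-\psi)}$, which is $e^{-O(N)}$ because $\beta<\infty$.

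At the oracle, Lemma 1 and Gaussian tails show that

$$W\ge\lambda\sqrt N(m_3-\psi)\qquad\text{and}\qquad|H-Y|\le N,$$

except with probability exponentially small in $N$. Since $n=e^{o(N)}$, w.h.p. both bounds hold for every training sequence. By (6),

$$n\hat R(u_*,v_*)\le nN^2e^{-2\lambda\sqrt N(m_3-\psi)}=o(\tau^2).$$

Now let $m(u)\le m_1$. By Lemma 1, $F\ge F_{m_1}\ge\tau/2$ w.h.p. Lemma 4 then gives $\mathbb P(|\delta|\ge\gamma\tau/8)\ge1/3$, uniformly over such $(u,v)$. So the probability that $|\delta_i|<\gamma\tau/8$ for all $i$ is at most $(2/3)^n$.

Take a union bound over a fine net of $\{m(u)\le m_1\}$ with precision $\gamma\tau/16$. The net has size $e^{O(dN)}=e^{o(n)}$. W.h.p., every $(u,v)$ in this set therefore has $n\hat R(u,v)\ge(\gamma\tau/16)^2$, and is not a minimizer.

Letting $m_1\uparrow m_*$ proves $m(\hat u)\to m_*$. The statement about test lengths follows from Lemma 5. ∎

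### E.2 Proof of Proposition 2

Fix $m_1>m_\kappa$. We first show that $I_1(m_1)>\kappa$. Let $(t,a)$ attain $I_1(m_1)$.

- If $m_1-t-\gamma a>0$, optimality in $a$ gives $a=\beta\gamma$. Hence $I_1(m_1)>\beta^2\gamma^2/2\ge\kappa$.
- Otherwise, $I_1(m_1)=J(t)+a^2/2\ge I(m_1)>\kappa$.

By Lemma 3, it follows that $n\,\mathbb EF_{m_1}\to0$.

W.h.p., all tokens have norm $O(\sqrt d)$ and all labels are $O(\sqrt d)$. We have

$$\nabla_uf=\lambda\sum_{\ell\ne\ell_*}p_\ell\,(x_\ell^\top v-f)(x_\ell-x_*).$$

So the gradient of the loss at step $k$ has norm at most $Cd^2F^{(k)}$, where $F^{(k)}\le1$ is the missed mass at that step. Since $s\le d^{-3}$, the step changes the level by at most $CF^{(k)}/d$.

Each sample is independent of the current iterate, so

$$\mathbb E\sum_kF^{(k)}\,\mathbf 1\{m(u_k)\ge m_1\}\le n\,\mathbb EF_{m_1}\to0 .$$

A step that starts below $m_1$ ends below $m_1+C/d$. All steps that start at or above $m_1$ together change the level by $o_P(1)$. The level thus never exceeds $m_1+o_P(1)$. Let $m_1\downarrow m_\kappa$. ∎
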